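\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\fswor}{FS\textsubscript{woR}}
\newcommand{\ff}[2]{{#1}^{\underline{#2}}}

\title{Differentially Private SGD with Fixed-Size Minibatches:\\
A Short Proof of the Replace-One RDP Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentially private stochastic gradient descent (DP-SGD) is often run on minibatches of a fixed size, drawn without replacement (\fswor). For this algorithm under replace-one adjacency, Birrell, Ebrahimi, Behnia and Pacheco proved a family of explicit R\'enyi differential privacy (RDP) bounds, indexed by a Taylor order $m\geq 3$. We give a short proof of their theorem for every $m$, every real R\'enyi order $\alpha>1$, every noise level and every sampling rate. The proof integrates one scalar inequality and applies two moment estimates. It never differentiates the divergence and leaves no remainder integral to estimate. The outcome is a single binomial sum that is strictly smaller than every member of the original family. For integer $\alpha$ this sum has the optimal leading coefficient in the sampling rate, and for $\alpha=2$ it is exact.
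\end{abstract}

\section{Introduction}

DP-SGD \citep{abadi2016deep} protects training data by clipping the gradients in a random minibatch and adding Gaussian noise to their sum. Its privacy loss is commonly tracked with RDP \citep{mironov2017renyi}, which reduces the analysis of a training run to that of one step. When minibatches have a fixed size and adjacent datasets differ by the replacement of one record, that step calls for a bound on
\[
\int P^\alpha Q^{1-\alpha},
\]
where both $P$ and $Q$ are Gaussian mixtures whose weights depend on the sampling rate $q$.

The main theorem of \citet[Theorem 3.4]{birrell2024} is such a bound. Its proof, in their Appendix C, expands the integral in powers of $q$. Since $P$ and $Q$ both move with $q$, each derivative is an alternating Leibniz sum of mixed moments of two likelihood ratios. These sums are regrouped and bounded with four auxiliary lemmas, and the integral remainder then needs its own case analysis and a further binomial expansion.

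In this paper we keep $q$ fixed and work with the single function $P/Q-1$. Beyond second order only its positive part matters, and that part is controlled by one pair of Gaussians with no loss of constants. With this observation we (1) prove a one-line RDP bound with no truncation parameter (Theorem \ref{thm:binomial}), and (2) deduce the theorem of \citet{birrell2024}, with its original constants, by comparing terms (Theorem \ref{thm:BEBP}). (3) We also obtain the optimal $q^2$ coefficient, by using the fact that all clipped gradients lie in one ball. The one-step bounds are proved in full, without appeal to any result from the privacy literature.

\section{Background and Related Work}

\citet{bun2018} and \citet{wang2019} gave R\'enyi-type amplification bounds for sampling without replacement. The latter work is the closest to ours in method. For integer $\alpha$ it expands $(P/Q)^\alpha$ binomially around $P/Q=1$ and bounds the absolute moments that appear, at the cost of constant factors. We borrow this choice of variable, but use a one-sided inequality valid for all real $\alpha>1$. Our estimate of the positive moments is an integrated form of the advanced joint convexity argument of \citet{balle2018} for hockey-stick divergences; see also \citet{zhu2022}. The reduction to two mixtures with a common component is standard, and versions of it appear in \citet{balle2018}, \citet{wang2019}, \citet{schuchardt2024} and \citet{birrell2024}. The monotonicity of Gaussian divergences in the distance between the means is used in a similar way by \citet{mironov2019}.

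\citet{birrell2024} improved the leading term of \citet{wang2019} by a factor of about $4$, by using all three pairwise distance constraints on the component means. Recently \citet{bok2026} showed that the worst case under these constraints occurs at an isosceles triangle. This gives an accountant defined by a one-parameter maximization of a divergence between planar mixtures, which in general is evaluated numerically. Our aim is different, namely a short derivation of an explicit bound, and we do not need to locate the worst case.

We use the following notion of privacy.

\begin{definition}[RDP \citep{mironov2017renyi}]
For $\alpha>1$ and positive probability densities $P,Q$, set
\[
D_\alpha(P\|Q)\coloneqq\frac{1}{\alpha-1}\log\int P^\alpha Q^{1-\alpha}.
\]
A mechanism $\mathcal M$ is $(\alpha,\epsilon)$-RDP if $D_\alpha(\mathcal M(D)\|\mathcal M(D'))\leq\epsilon$ whenever $D$ and $D'$ are adjacent.
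\end{definition}

We write $D\simeq_{r\text{-}o}D'$ (replace-one adjacency) if the datasets have equal size and differ in one record. Throughout, $x_+\coloneqq\max\{x,0\}$, $\ff{x}{k}\coloneqq x(x-1)\cdots(x-k+1)$ and $\binom{x}{k}\coloneqq\ff{x}{k}/k!$. Empty sums are $0$ and empty products are $1$.

\section{R\'enyi-DP Bounds under Replace-one Adjacency}

This section states the binomial bound and then the theorem of \citet{birrell2024} that it implies. The proofs are in Appendices \ref{app:binomial} and \ref{app:BEBP}.

\subsection{\fswor-RDP: Definitions and Initial Bounds}

Fix a loss $\mathcal L$, a clipping threshold $C>0$, learning rates $\eta_t>0$ and noise multipliers $\sigma_t>0$. Starting from a point that does not depend on the dataset $D$, DP-SGD iterates
\begin{equation}\label{eq:update}
\Theta_{t+1}=\Theta_t-\frac{\eta_t}{|B|}\Bigg(\sum_{i\in B_t}\mathrm{Clip}\big(\nabla_\theta\mathcal L(\Theta_t,D_i)\big)+Z_t\Bigg).
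\end{equation}
Here $\mathrm{Clip}(x)=x/\max\{1,\|x\|/C\}$, the set $B_t$ is uniform among index sets of size $|B|\geq1$, and $Z_t\sim N(0,C^2\sigma_t^2I)$. All the $B_t$ and $Z_t$ are independent. Let $q\coloneqq|B|/|D|$, and let $p_t(\cdot|\theta,D)$ be the density of $\Theta_{t+1}$ given $\Theta_t=\theta$. By adaptive composition \citep[Proposition 1]{mironov2017renyi}, the trajectory $\mathcal M_{[0,T]}(D)\coloneqq(\Theta_0,\dots,\Theta_T)$ satisfies
\begin{equation}\label{eq:composition}
D_\alpha\big(\mathcal M_{[0,T]}(D)\|\mathcal M_{[0,T]}(D')\big)
\leq\sum_{t=0}^{T-1}\sup_\theta D_\alpha\big(p_t(\cdot|\theta,D)\|p_t(\cdot|\theta,D')\big).
\end{equation}
We therefore fix a step $t$ and write $\sigma=\sigma_t$.

The bounds are expressed through the moments of a Gaussian likelihood ratio. For a standard normal variable $W$, let
\[
L_r\coloneqq e^{rW-r^2/2},\qquad X\coloneqq L_{2/\sigma}-1 .
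\]
In the notation of \citet{birrell2024}, put
\[
M_{\sigma,k}\coloneqq E[X^k]=\sum_{\ell=0}^k(-1)^{k-\ell}\binom k\ell e^{2\ell(\ell-1)/\sigma^2},
\qquad
\widetilde B_{\sigma,k}\coloneqq
\begin{cases}
M_{\sigma,k}, & k\text{ even},\\
\sqrt{M_{\sigma,k-1}M_{\sigma,k+1}}, & k\text{ odd}.
\end{cases}
\]
Thus $\widetilde B_{\sigma,2}=e^{4/\sigma^2}-1$, and $E|X|^k\leq\widetilde B_{\sigma,k}$ by the Cauchy--Schwarz inequality.

\subsection{\fswor-RDP Upper Bounds}

\begin{theorem}[Binomial Upper Bound]\label{thm:binomial}
Let $D\simeq_{r\text{-}o}D'$ and $q<1$. For every real $\alpha>1$,
\begin{equation}\label{eq:binomial}
\sup_\theta D_\alpha\big(p_t(\cdot|\theta,D)\|p_t(\cdot|\theta,D')\big)
\leq\frac1{\alpha-1}\log\Bigg[1+\sum_{k=2}^{\lceil\alpha\rceil}\binom\alpha k q^k\widetilde B_{\sigma,k}\Bigg].
\end{equation}
\end{theorem}

The proof bounds $(1+x)^\alpha$ by a second-order expression plus powers of $x_+$, and integrates this bound at $x=P/Q-1$. The second-order term is handled by a triangle inequality and all the other terms by convexity.

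To state the original theorem we need its constants. They play no role in the proof of Theorem \ref{thm:binomial}. Let $\kappa_k=4$ for even $k$ and $\kappa_k=3$ for odd $k$, and define
\begin{align}
A_k&\coloneqq(\alpha-1)\alpha^{k-1},\qquad
\gamma_{k,j}\coloneqq\ff{\alpha}{j}\prod_{\ell=0}^{k-j-1}(\alpha+\ell-1),\notag\\
\widetilde F_{\alpha,\sigma,k}&\coloneqq\Bigg(\kappa_kA_k+\sum_{j=0}^k\binom kj|\gamma_{k,j}-A_k|\Bigg)\widetilde B_{\sigma,k},\label{eq:F}\\
\widetilde E_{\alpha,\sigma,m}(q)&\coloneqq\frac{q^m}{m!}\sum_{j=0}^m(1-q)^{-(\alpha+m-j-1)}\binom mj|\gamma_{m,j}|\,K_j,\label{eq:E}
\end{align}
where
\[
K_j\coloneqq
\begin{cases}
(1-q)^{\alpha-j}\widetilde B_{\sigma,m}, & j\geq\alpha,\\[4pt]
\displaystyle\widetilde B_{\sigma,m}+\sum_{\ell=0}^{\lceil\alpha\rceil-j}q^\ell\,\frac{\ff{(\lceil\alpha\rceil-j)}{\ell}\;m!}{(m+\ell)!}\,\widetilde B_{\sigma,m+\ell}, & j<\alpha.
\end{cases}
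\]

\begin{theorem}[{\citealp[Theorem 3.4]{birrell2024}}]\label{thm:BEBP}
Let $D\simeq_{r\text{-}o}D'$ and $q<1$. For every real $\alpha>1$ and every integer $m\geq3$,
\begin{align}\label{eq:BEBP}
&\sup_\theta D_\alpha\big(p_t(\cdot|\theta,D)\|p_t(\cdot|\theta,D')\big)\\
&\quad\leq\frac1{\alpha-1}\log\Bigg[1+q^2\alpha(\alpha-1)\big(e^{4/\sigma^2}-e^{2/\sigma^2}\big)
+\sum_{k=3}^{m-1}\frac{q^k}{k!}\widetilde F_{\alpha,\sigma,k}+\widetilde E_{\alpha,\sigma,m}(q)\Bigg].\notag
\end{align}
\end{theorem}

Appendix \ref{app:BEBP} shows that the right-hand side of \eqref{eq:binomial} is strictly smaller than that of \eqref{eq:BEBP}. The comparison uses only the first term of \eqref{eq:F} and the $j=0$ term of \eqref{eq:E}. Substituting \eqref{eq:BEBP} into \eqref{eq:composition} gives the $T$-step guarantee of \citet[Theorem 3.5]{birrell2024}.

\subsection{Comparison with Earlier Bounds}

The example behind the lower bound of \citet[Proposition 11]{wang2019} shows how much Theorem \ref{thm:binomial} can lose. Suppose that, at some $\theta$, two records $d,d'$ have opposite clipped gradients of norm $C$. Let $D'$ consist of copies of $d'$, and obtain $D$ by changing one copy to $d$. For integer $\alpha\geq2$ the one-step divergence is then
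\[
\frac1{\alpha-1}\log E\big[(1+qX)^\alpha\big]
=\frac1{\alpha-1}\log\Bigg[1+\sum_{k=2}^{\alpha}\binom\alpha kq^kM_{\sigma,k}\Bigg].
\]
This agrees with \eqref{eq:binomial} in every even term. Hence \eqref{eq:binomial} is attained at $\alpha=2$, and its $q^2$ coefficient is optimal at every integer $\alpha\geq 2$.

That coefficient is $\frac\alpha2(e^{4/\sigma^2}-1)$. The bounds of \citet{birrell2024} and \citet{bok2026} both have the coefficient $\alpha(e^{4/\sigma^2}-e^{2/\sigma^2})$, which is larger by $\frac\alpha2(e^{2/\sigma^2}-1)^2$. The gap is small when $\sigma$ is large, and it has a geometric cause. Pairwise distance constraints allow the three rescaled gradients to form an equilateral triangle of side $2/\sigma$, but no such triangle fits in the clipping ball of radius $1/\sigma$. We do not claim that \eqref{eq:binomial} improves on the numerical bound of \citet{bok2026} for all parameters.

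\section{Conclusion}

The replace-one RDP guarantee for DP-SGD with fixed-size minibatches follows from a one-sided binomial inequality, a second moment bound and a bound on positive moments. This route needs no mixed moments and no Taylor order, and it gives a formula that is both shorter and smaller than the original. For integer $\alpha$ the remaining gap to the lower bound lies entirely in the odd terms. We have not determined whether that gap can be closed.

\appendix

\section{Proof of Theorem \ref{thm:binomial}: Binomial Upper Bound}\label{app:binomial}

Write $N_v$ for the Gaussian density with mean $v$ and identity covariance, and let $n\coloneqq\lceil\alpha\rceil$. Note that $\binom\alpha k>0$ for $0\leq k\leq n$.

\medskip\noindent{\bf Reduction to three Gaussians:}
Fix $\theta$ and let $i_*$ be the index at which $D$ and $D'$ differ. From the other indices, draw uniformly a set $S$ of size $|B|-1$ and a further index $j\notin S$. Then take the minibatch $S\cup\{i_*\}$ with probability $q$, and $S\cup\{j\}$ otherwise. This minibatch is uniform: it contains $i_*$ with the correct probability, and by symmetry it is uniform conditionally on containing $i_*$ and on not containing it.

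The function $(x,y)\mapsto x^\alpha y^{1-\alpha}$ is jointly convex, so it suffices to bound the divergence for fixed $(S,j)$. Solve \eqref{eq:update} for the noisy gradient sum, subtract the clipped gradients indexed by $S$, and divide by $C\sigma$. This invertible affine map is the same for both datasets, so it preserves the divergence. It takes the two conditional laws to
\begin{equation}\label{eq:PQ}
P=(1-q)N_c+qN_a,\qquad Q=(1-q)N_c+qN_b,\qquad \|a\|,\|b\|,\|c\|\leq1/\sigma,
\end{equation}
where $a,b,c$ are the clipped gradients at $D_{i_*},D'_{i_*},D_j$ divided by $C\sigma$.

\medskip\noindent{\bf A one-sided binomial inequality:}
The next lemma lets us discard negative deviations beyond second order.

\begin{lemma}\label{lemma:scalar}
Let $\lambda\coloneqq(2-\alpha)_+/3$. For all $x>-1$,
\[
(1+x)^\alpha\leq1+\alpha x+\binom\alpha2\Big((1-\lambda)x^2+\lambda\frac{x^2}{1+x}\Big)+\sum_{k=3}^n\binom\alpha kx_+^k .
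\]
\end{lemma}

\begin{proof}
\emph{Case 1: $\alpha>2$.} Here $\lambda=0$. The Lagrange remainder of order $k$ for $(1+x)^\alpha$ is $\binom\alpha k(1+\xi)^{\alpha-k}x^k$, with $\xi$ between $0$ and $x$. Take $k=2$ if $x\leq0$ and $k=n$ if $x>0$. Either way, $x^k\geq0$ and $(1+\xi)^{\alpha-k}\leq1$.

\emph{Case 2: $\alpha\leq2$.} The sum is empty, and the two sides agree to first order at $x=0$. Their second derivatives, divided by $\alpha(\alpha-1)$, are $(1+x)^{-3\lambda}$ and $1-\lambda+\lambda(1+x)^{-3}$. The first is at most the second by the weighted AM--GM inequality.
\end{proof}

\noindent{\bf Bounding the second moment:}
We show that $N_a$ and $N_b$ lie in a common ball of a weighted $L^2$ space.

\begin{lemma}\label{lemma:second}
For $R\in\{P,Q\}$ we have $\int(N_a-N_b)^2/R\leq e^{4/\sigma^2}-1$.
\end{lemma}

\begin{proof}
By convexity of $1/R$ in $R$, it suffices to prove the bound for $R=N_v$ with $\|v\|\leq1/\sigma$. Put $\|f\|_v^2\coloneqq\int f^2/N_v$ and $\delta\coloneqq\sigma^{-2}-\|v\|^2\geq0$. Expanding the square with the identity $\int N_xN_y/N_v=e^{(x-v)\cdot(y-v)}$ gives
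\begin{align*}
\|2N_a-N_v-N_{-v}\|_v^2
&=4e^{\|a-v\|^2}\big(1-e^{\|v\|^2-\|a\|^2}\big)+e^{4\|v\|^2}-1\\
&\leq e^{4/\sigma^2-2\delta}\big(4\delta+e^{-2\delta}\big)-1\\
&\leq e^{4/\sigma^2}-1 .
\end{align*}
The first inequality uses $1-e^{\|v\|^2-\|a\|^2}\leq\|a\|^2-\|v\|^2\leq\delta$ and $\|a-v\|^2\leq2\|a\|^2+2\|v\|^2\leq4/\sigma^2-2\delta$. The second uses $4\delta\leq e^{2\delta}-e^{-2\delta}$. The same bound holds with $b$ in place of $a$, so the triangle inequality gives $\|2N_a-2N_b\|_v\leq2(e^{4/\sigma^2}-1)^{1/2}$.
\end{proof}

\noindent{\bf Bounding the positive moments:}
Let $Y\coloneqq(N_a-N_b)/Q$, so that $P/Q=1+qY$.

\begin{lemma}\label{lemma:positive}
For every integer $k\geq2$ we have $\int Y_+^k\,Q\leq E[X_+^k]$.
\end{lemma}

\begin{proof}
For $s\geq0$, the density $(N_b+sQ)/(1+s)$ is a convex combination of $N_b$ and $N_c$. Under $N_v$, the ratio $N_a/N_v$ has the law of $L_{\|a-v\|}$. Convexity of the positive part therefore gives
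\[
\int(Y-s)_+Q=\int(N_a-N_b-sQ)_+
\leq\max_{v\in\{b,c\}}E\big[(L_{\|a-v\|}-1-s)_+\big]
\leq E\big[(X-s)_+\big].
\]
The last step is Jensen's inequality: for $0\leq r\leq2/\sigma$, the variable $L_{2/\sigma}$ has the law of $L_r$ times an independent copy of $L_{\sqrt{4/\sigma^2-r^2}}$, which has mean one. Now multiply by $k(k-1)s^{k-2}$ and integrate over $s$, using $y_+^k=k(k-1)\int_0^\infty s^{k-2}(y-s)_+\,ds$.
\end{proof}

\noindent{\bf Completing the proof:}
Apply Lemma \ref{lemma:scalar} at $x=qY$ and integrate against $Q$. The linear term vanishes because $\int YQ=0$, which leaves
\[
\int P^\alpha Q^{1-\alpha}
\leq1+\binom\alpha2q^2\int(N_a-N_b)^2\Big(\frac{1-\lambda}{Q}+\frac\lambda P\Big)
+\sum_{k=3}^n\binom\alpha kq^k\int Y_+^k\,Q .
\]
By Lemma \ref{lemma:second}, the first integral on the right is at most $\widetilde B_{\sigma,2}$. By Lemma \ref{lemma:positive}, the others are at most $E|X|^k\leq\widetilde B_{\sigma,k}$. These bounds do not depend on $\theta$, $S$ or $j$, so \eqref{eq:binomial} follows. \qed

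\begin{remark}
The bound \eqref{eq:binomial} also holds under add/remove adjacency. Let $i_*$ index the extra record. If it belongs to $D$, the reduction gives \eqref{eq:PQ} with $b=c$. If it belongs to $D'$, the reduction gives \eqref{eq:PQ} with $a=c$ and with the weight $|B|/(|D|+1)<q$, and the right-hand side of \eqref{eq:binomial} increases with $q$.
\end{remark}

\section{Proof of Theorem \ref{thm:BEBP}: Comparison of Terms}\label{app:BEBP}

Let $n=\lceil\alpha\rceil$. Every term in \eqref{eq:F} and \eqref{eq:E} is nonnegative, so it suffices to bound each summand $\ff{\alpha}{k}q^k\widetilde B_{\sigma,k}/k!$ of \eqref{eq:binomial}, for $2\leq k\leq n$, by a separate term of \eqref{eq:BEBP}. For these $k$ all factors of $\ff{\alpha}{k}$ are positive, and hence $\ff{\alpha}{k}\leq(\alpha-1)\alpha^{k-1}=A_k$.

\medskip\noindent{\bf Case 1: $k=2$.}
We have $\frac12(e^{4/\sigma^2}-1)<e^{4/\sigma^2}-e^{2/\sigma^2}$, since the difference is $\frac12(e^{2/\sigma^2}-1)^2$.

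\medskip\noindent{\bf Case 2: $3\leq k<m$.}
We have $\ff{\alpha}{k}\widetilde B_{\sigma,k}\leq A_k\widetilde B_{\sigma,k}\leq\widetilde F_{\alpha,\sigma,k}$.

\medskip\noindent{\bf Case 3: $k=m+\ell$ with $\ell\geq0$.}
Keep only $j=0$ in \eqref{eq:E}. Since $(1-q)^{-(\alpha+m-1)}\geq1$ and $\gamma_{m,0}=(\alpha-1)\alpha\cdots(\alpha+m-2)\geq A_m$,
\[
\widetilde E_{\alpha,\sigma,m}(q)\geq\sum_{\ell=0}^{n}A_m\,\ff{n}{\ell}\,\frac{q^{m+\ell}}{(m+\ell)!}\,\widetilde B_{\sigma,m+\ell}.
\]
The $\ell$th term here bounds the $k$th summand, because $\ff{\alpha}{k}=\ff{\alpha}{m}\,\ff{(\alpha-m)}{\ell}\leq A_m\,\ff{n}{\ell}$.

\medskip
The right-hand side of \eqref{eq:binomial} is therefore strictly smaller than that of \eqref{eq:BEBP}, and Theorem \ref{thm:BEBP} follows from Theorem \ref{thm:binomial}. \qed

\end{document}
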